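# A Short Proof of Randomized Cardinality Robustness in the Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the cardinality robustness game, Alice announces a probability distribution on the solutions of a knapsack instance, and Bob answers with a number $k$. Alice's payoff is the expected profit of her best $k$ items, divided by the largest profit of a solution with at most $k$ items. Kobayashi and Takazawa (2017) proved that Alice can secure payoff $\Omega(1/\log\mu)$ and $\Omega(1/\log\rho)$ with strategies computable in polynomial time. Here $\mu$ is the exchangeability of the instance, and $\rho$ is the largest size of a solution divided by the largest size up to which all sets are feasible.

We give a short proof of both bounds with a single strategy. It uses the exchange property once and needs no auxiliary knapsack instance. Two further short arguments answer questions left open by those authors. For the knapsack problem, a distribution on three solutions secures $\Omega((\log\log\mu)/\log\mu)$ and $\Omega((\log\log\rho)/\log\rho)$, which matches their upper bounds. For every independence system, a strategy securing $\Omega(1/\log\mu)$ exists.

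*Keywords:* Cardinality robustness, Randomized strategy, Knapsack problem, Exchangeability

## 1. Introduction

### 1.1. Cardinality robustness in independence systems

The study of solutions that remain good under an unknown cardinality bound goes back to Hassin and Rubinstein [4]. An *independence system* $(E,\mathcal F)$ consists of a finite set $E$ of items and a nonempty family $\mathcal F\subseteq 2^E$ closed under taking subsets. The members of $\mathcal F$ are called *feasible sets* or *solutions*. Each item $e$ has a profit $p_e\ge0$, and we write $p(X)=\sum_{e\in X}p_e$, with the same convention for other vectors. For a positive integer $k$, let $\mathrm{OPT}_k$ be a most profitable solution with at most $k$ items. Let $X(k)$ consist of the $k$ most profitable items of $X$, or of all of $X$ if $|X|\le k$. A solution $X$ is *$\alpha$-robust* if $p(X(k))\ge\alpha\cdot p(\mathrm{OPT}_k)$ for all $k$.

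Matchings [4] and matroid intersections [3] always admit $(1/\sqrt2)$-robust solutions. Kakimura and Makino [5] generalized this to robustness $1/\sqrt\mu$ in every independence system, and showed that this function of $\mu$ is best possible. The *exchangeability* $\mu=\mu(\mathcal F)$ is the least integer such that

$$\forall X,Y\in\mathcal F,\ \forall e\in Y-X,\ \exists Z\subseteq X-Y:\quad |Z|\le\mu,\ \ (X-Z)\cup\{e\}\in\mathcal F. \tag{1}$$

A *knapsack instance* has weights $w\in\mathbf R_+^E$ and a capacity $C$, and its feasible sets are the sets $X$ with $w(X)\le C$. Finding a most robust knapsack solution is weakly NP-hard and admits a fully polynomial-time approximation scheme (FPTAS) [6].

As in [8], we assume throughout that every single item is feasible and that $E$ is not. Put

$$a:=\min\{|X| : X\notin\mathcal F\}-1,\qquad a_{\max}:=\max\{|X| : X\in\mathcal F\},\qquad \rho:=a_{\max}/a .$$

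Thus all sets of at most $a$ items are feasible, some set of $a+1$ items is not, and $a,\mu,\rho\ge1$. We write $\log$ for $\log_2$. Asymptotic bounds refer to large $\mu$ or $\rho$.

### 1.2. Randomized strategies

A *randomized strategy* is a random feasible set $X$. It is *$\alpha$-robust* if

$$\mathbf E[p(X(k))]\ge\alpha\cdot p(\mathrm{OPT}_k)\qquad\text{for all }k\ge1 .$$

This notion is due to Matuschke, Skutella, and Soto [9], who obtained robustness $1/\ln4$ for a class of systems that includes matchings and matroid intersections.

The main theorem of Kobayashi and Takazawa [8, Theorem 6 and Corollary 9] states that every knapsack instance has an $\Omega(1/\log\mu)$-robust strategy, computable in polynomial time. They also proved the bound $\Omega(1/\log\rho)$ for all independence systems, by choosing uniformly among $\mathrm{OPT}_a,\mathrm{OPT}_{2a},\mathrm{OPT}_{4a},\dots$. Their knapsack examples show that neither bound can be improved by more than a doubly logarithmic factor. Kawase and Sumita [7] later gave an FPTAS for the best randomized strategy of a given knapsack instance.

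The only earlier proof of the $\Omega(1/\log\mu)$ bound that we know is the original one. It starts from an optimal knapsack solution and reserves as many of its light items as fit beside the $a$ heaviest items of $E$. A sequence of exchanges bounds the number of unreserved items. The doubling strategy is then run on a second instance with reduced capacity, and a lemma that splits each solution into three parts relates the two instances.

### 1.3. Our results

Our main contribution is a simpler proof of that theorem. Put

$$\sigma:=\min\{\rho,\ 2\mu+1\}.$$

We show that every knapsack instance has a strategy with robustness at least $1/(\lceil\log\sigma\rceil+2)$ (Theorem 2). Up to a factor arbitrarily close to $1$, this is achieved in polynomial time (Corollary 4). In terms of $\mu$, the guarantee is at least $1/(\lceil\log\mu\rceil+4)$, whereas the proof in [8] yields $1/(7\lceil\log\mu\rceil+7)$.

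The doubling strategy and the idea of giving light items special treatment both come from [8]. What we change is how the light items are used. We fill the knapsack with the lightest items of the whole instance, and play this set *on its own* as one more outcome of the strategy. One exchange shows that no solution has more than $\sigma a$ items outside this set. Since the set never shares the knapsack with another solution, the second instance and the splitting lemma are not needed.

We also settle two questions from [8, § 5]. First, we close the gap between the upper and lower bounds for the knapsack problem, up to a constant factor (Theorem 5). Second, we show that an $\Omega(1/\log\mu)$-robust strategy exists in every independence system (Theorem 9), with no claim about its running time. Neither result is used in the proof of Theorem 2.

### 1.4. Organization of the paper

Section 2 recalls the upper bound of [8], which serves only to show tightness. The short proof is in § 3.1 and can be read by itself. We sharpen its bound in § 3.2, treat general independence systems in § 4, and close with remarks in § 5.

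## 2. Upper Bounds on Robustness

The following instance and argument are those of [8, Theorems 1 and 2], rescaled and condensed.

**Proposition 1** ([8])**.** *For every integer $M\ge2$, there is a knapsack instance with $\mu=\rho=M^{2M}$ in which every randomized strategy has robustness at most $3/M=\mathrm O((\log\log\mu)/\log\mu)$.*

*Proof.* Let $C=1$. For $i=0,\dots,M$, take $M^{2i}$ items of *type* $i$, each with weight $M^{-2i}$ and profit $M^{-i}$. Then $a=1$ and $a_{\max}=M^{2M}$. Inserting the item of type $0$ into the set of all items of type $M$ displaces all of them. Since $\mu\le a_{\max}$ always holds, we get $\mu=\rho=M^{2M}$.

Let $X$ be feasible, and let $\delta_i$ be the total weight of its items of type $i$. For $k=M^{2i}$, the items of type $i$ show that $p(\mathrm{OPT}_k)\ge M^i$. Type $i$ contributes at most $\delta_iM^i$ to $p(X(k))$. Lower types have profit at most $M^{i-1}$ per unit weight, so they contribute at most $M^{i-1}$. Higher types contribute at most $kM^{-i-1}=M^{i-1}$. Hence $p(X(k))\le(\delta_i+2/M)\cdot p(\mathrm{OPT}_k)$. Since $\sum_i\delta_i\le1$, every randomized strategy has $\mathbf E[\delta_i]\le1/M$ for some $i$. □

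## 3. Randomized Strategies

### 3.1. An $\Omega(1/\log\mu)$-robust and $\Omega(1/\log\rho)$-robust strategy

Recall that $\sigma=\min\{\rho,2\mu+1\}$.

**Theorem 2.** *Every knapsack instance has a randomized strategy with robustness at least $1/(\lceil\log\sigma\rceil+2)$. This is both $\Omega(1/\log\mu)$ and $\Omega(1/\log\rho)$.*

*Proof.* List the items from lightest to heaviest, and let $L$ be the longest feasible prefix of the list.

**Lemma 3.** *Every feasible set $Y\subseteq E-L$ satisfies $|Y|\le\sigma a$.*

*Proof of Lemma 3.* Let $g$ be the first item after $L$, and let $h$ be the last item of the list (possibly $g=h$). By (1), applied to $L$ and $\{h\}$, we can make room for $h$ by removing at most $\mu$ items from $L$. Each of them weighs at most $w_g$, so

$$w(L)-\mu w_g+w_h\le C<w(L)+w_g .$$

Thus $w_h<(\mu+1)w_g$, and in particular $w_g>0$. Every item of $Y$ weighs at least $w_g$, and some set of $a+1$ items is infeasible. Therefore

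$$|Y|\,w_g\le C<(a+1)w_h<(a+1)(\mu+1)w_g .$$

This gives $|Y|\le a\mu+a+\mu\le(2\mu+1)a$. Also $|Y|\le a_{\max}=\rho a$. (End of the proof of Lemma 3)

Let $m=\lceil\log\sigma\rceil$ and $X_i=\mathrm{OPT}_{2^ia}$ for $i=0,\dots,m$. Since all sets of $a$ items are feasible, we may take $X_0$ to be the $a$ most profitable items of $E$.

**Strategy 1.** Play each of $L,X_0,X_1,\dots,X_m$ with probability $1/(m+2)$.

Fix $k$ and put $Y=\mathrm{OPT}_k-L$. By Lemma 3, $|Y|\le\min\{k,2^ma\}$. Let $i\in\{0,\dots,m\}$ be the least index with $|Y|\le2^ia$.

- If $i=0$, then $p(Y)\le p(X_0(k))$, because $X_0(k)$ consists of the $\min\{k,a\}$ most profitable items of $E$.
- If $i\ge1$, then $2^{i-1}a<|Y|\le k$. Split $X_i$ into two parts of size at most $2^{i-1}a$. The first has profit at most $p(X_i(k))$, and the second at most $p(X_{i-1})=p(X_{i-1}(k))$. Hence $p(Y)\le p(X_i)\le p(X_i(k))+p(X_{i-1}(k))$.

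In both cases,

$$p(Y)\le\sum_{j=0}^m p(X_j(k)). \tag{2}$$

Adding $p(\mathrm{OPT}_k\cap L)\le p(L(k))$ to (2) gives $p(\mathrm{OPT}_k)\le(m+2)\cdot\mathbf E[p(X(k))]$, where $X$ is the outcome of Strategy 1. □

For the running time we use the same tool as [8], the FPTAS of Caprara, Kellerer, Pferschy, and Pisinger [1]. Given a knapsack instance with rational data, an integer $k$, and $\varepsilon\in(0,1)$, it finds a solution of size at most $k$ and profit at least $(1-\varepsilon)\cdot p(\mathrm{OPT}_k)$. Its running time is polynomial in the input size and $1/\varepsilon$.

**Corollary 4.** *Given a knapsack instance with rational data and $\varepsilon\in(0,1)$, a strategy with robustness at least $(1-\varepsilon)^2/(\lceil\log\sigma\rceil+2)$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Sorting by weight yields $L$, the number $a$ (pack the heaviest items first), and the largest size $b$ of a feasible subset of $E-L$ (pack its lightest items first). Sorting by profit yields $X_0$. The analysis of Strategy 1 uses $\sigma$ only through the inequality $b\le\sigma a$. We may therefore replace $\sigma$ by $\max\{1,b/a\}\le\sigma$, so $\mu$ need not be known.

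Compute $X_1,\dots,X_m$ by the FPTAS. The case $i\ge1$ uses optimality twice, once for $X_i$ and once for $X_{i-1}$. Hence (2) holds with its left-hand side multiplied by $(1-\varepsilon)^2$. □

### 3.2. A strategy matching the upper bounds

The same proof gives more if the cardinalities grow by a factor $T$ instead of $2$. Keeping a $1/T$ share of each optimum then lets us pack all of them into one knapsack.

**Theorem 5.** *For a knapsack instance, let $T$ be the least positive integer with $T^T\ge\sigma$. There is a randomized strategy, supported on at most three solutions, with robustness at least $1/(2T+1)$. This is both $\Omega((\log\log\mu)/\log\mu)$ and $\Omega((\log\log\rho)/\log\rho)$.*

*Proof.* Keep $L$ and $X_0$ from § 3.1, and let $p_{\max}=\max_{e\in E}p_e$. The next lemma charges each item to a group of heavier ones, a standard device (see, e.g., [11]).

**Lemma 6.** *Let $s$ be a positive integer, and let $S$ be feasible with $|S|\le Ts$. Then some $P\subseteq S$ satisfies $|P|\le s$, $w(P)\le C/T$, and $p(S)\le T\,(p_{\max}+p(P))$.*

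*Proof of Lemma 6.* List $S$ as $e_1,e_2,\dots$ from heaviest to lightest. Divide the items $e_\ell$ with $\ell>T$ into $T$ classes (possibly empty) according to $\ell \bmod T$, and let $P$ be a most profitable class. The bounds on $|P|$ and $p(S)$ are immediate. For each $e_\ell\in P$ we have $T\,w_{e_\ell}\le w(\{e_{\ell-T+1},\dots,e_\ell\})$. These sets are disjoint for distinct members of $P$, so $T\,w(P)\le w(S)\le C$. (End of the proof of Lemma 6)

For $i=1,\dots,T$, apply Lemma 6 to $S=\mathrm{OPT}_{T^ia}$ with $s=T^{i-1}a$, and call the resulting set $P_i$. The union $U=P_1\cup\dots\cup P_T$ has weight at most $C$.

**Strategy 2.** Play $L$ with probability $1/(2T+1)$, and each of $X_0$ and $U$ with probability $T/(2T+1)$.

Fix $k$ and put $Y=\mathrm{OPT}_k-L$. By Lemma 3, there is a least $i\in\{0,\dots,T\}$ with $|Y|\le T^ia$.

- If $i=0$, then $p(Y)\le p(X_0(k))$ as before.
- If $i\ge1$, then $|P_i|\le T^{i-1}a<|Y|\le k$, and so
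$$p(Y)\le p(\mathrm{OPT}_{T^ia})\le T\,(p_{\max}+p(P_i))\le T\,p(X_0(k))+T\,p(U(k)).$$

In both cases, adding $p(\mathrm{OPT}_k\cap L)\le p(L(k))$ gives $p(\mathrm{OPT}_k)\le(2T+1)\cdot\mathbf E[p(X(k))]$. The asymptotic bounds follow because the least $T$ with $T^T\ge x$ is nondecreasing in $x$ and is $\mathrm O(\log x/\log\log x)$. □

By Proposition 1, both asymptotic bounds are best possible up to a constant factor. To compute the strategy, replace $\sigma$ by $\max\{1,b/a\}$ and use the FPTAS, as in Corollary 4. The case $i\ge1$ now uses optimality only once, which gives the following.

**Corollary 7.** *Given a knapsack instance with rational data and $\varepsilon\in(0,1)$, a strategy with robustness at least $(1-\varepsilon)/(2T+1)$, with $T$ as in Theorem 5, can be computed in time polynomial in the input size and $1/\varepsilon$.*

## 4. Extension to General Independence Systems

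The derivation of (2) applies to every feasible $Y$ with $|Y|\le\min\{k,2^ma\}$, in any independence system. Take $m=\lceil\log\rho\rceil$ and $Y=\mathrm{OPT}_k$, and choose uniformly among $X_0,\dots,X_m$. This is the doubling strategy of [8, Theorem 4], and (2) recovers its guarantee.

**Theorem 8** ([8])**.** *Every independence system with nonnegative profits has a randomized strategy with robustness at least $1/(\lceil\log\rho\rceil+1)$.*

Lemma 3 relies on weights, so a general bound in terms of $\mu$ needs a different argument. We adapt the method of Matuschke, Skutella, and Soto [9], who round profits to randomly shifted powers of $2$ and give priority to higher values. We use the base $\mu+1$. Feldman and Haba [2] used rounding to powers of the exchangeability, and an inequality similar to (4) below, for a streaming problem.

**Theorem 9.** *Every independence system with nonnegative profits has a randomized strategy with robustness at least*

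$$\frac{\mu}{2(\mu+1)\ln(\mu+1)}=\Omega(1/\log\mu).$$

*Proof.* Let $B=\mu+1$, and draw $u$ uniformly from $[0,1)$. Round each positive $p_e$ down to the nearest number $q_e$ of the form $B^{j+u}$ with $j\in\mathbf Z$, and put $q_e=0$ if $p_e=0$. For $p_e>0$, the number $\log_B(p_e/q_e)$ is uniform on $[0,1)$. Hence, for every item $e$,

$$\mathbf E[q_e]=p_e\int_0^1B^{-x}\,dx=\frac{\mu}{(\mu+1)\ln(\mu+1)}\cdot p_e. \tag{3}$$

Let $t_1>\dots>t_r$ be the distinct positive values of $q$, and let $E_j=\{e\in E: q_e=t_j\}$.

**Strategy 3.** For $j=1,\dots,r$ in turn, choose a largest set $D_j\subseteq E_j$ such that $D_1\cup\dots\cup D_j$ is feasible, breaking ties by a fixed rule. Play $X=D_1\cup\dots\cup D_r$.

Fix $k$. List $X$ in the order $D_1,D_2,\dots$, and let $K$ consist of the first $\min\{k,|X|\}$ items. Put $n_j=|K\cap E_j|$ and $Y_j=\mathrm{OPT}_k\cap E_j$. We claim that

$$|Y_j|\le n_j+\mu\sum_{i<j}n_i\qquad(j=1,\dots,r). \tag{4}$$

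- If $n_1+\dots+n_j=k$, then (4) holds because $|Y_j|\le k$ and $\mu\ge1$.
- Otherwise $n_i=|D_i|$ for all $i\le j$. Let $D=D_1\cup\dots\cup D_{j-1}$. As in the usual analysis of the greedy algorithm [10], insert the items of $D$ into $Y_j$ one at a time, applying (1) to the current set and $D$. Each step discards at most $\mu$ items, none of them in $D$. We end with a feasible set $D\cup Y'$, where $Y'\subseteq Y_j$ and $|Y'|\ge|Y_j|-\mu|D|$. The choice of $D_j$ gives $|Y'|\le n_j$, which proves (4).

Since $t_{j+1}\le t_j/B$, we have $\sum_{j>i}t_j\le t_i/\mu$. Multiplying (4) by $t_j$ and summing over $j$ gives

$$q(\mathrm{OPT}_k)\le\sum_i n_i\Bigl(t_i+\mu\sum_{j>i}t_j\Bigr)\le2q(K)\le2p(X(k)).$$

The set $\mathrm{OPT}_k$ does not depend on $u$, so taking expectations and using (3) completes the proof. □

There are independence systems with arbitrarily large $\mu$ in which every randomized strategy has robustness $\mathrm O(1/\log\mu)$ [8, Theorem 10]. The order of the bound in Theorem 9 is therefore optimal.

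## 5. Concluding Remarks

The theorem of Kobayashi and Takazawa follows from adding one solution, made of the lightest items, to the doubling strategy. The worst-case randomized robustness is $\Theta((\log\log\mu)/\log\mu)$ for knapsack instances and $\Theta(1/\log\mu)$ for general independence systems. We have not optimized the constants, and determining the best leading constant for the knapsack problem would be of interest.
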